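\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RCU}{\mathrm{RCU}}
\newcommand{\RWL}{\mathrm{RWL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Sharp Mobility Thresholds for Lock-based and Lock-less Update Relaying with Exponential Reads and Writes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study status updating from one fixed forwarder to $n$ mobile terminals that may relay updates for one another. Each node keeps addresses in one shared-memory table, protected by Read-Copy-Update (RCU) or by a Readers-Writer Lock (RWL). Terminals change address without warning at Poisson rate $\rho$, addresses cannot be guessed, and misaddressed packets are lost silently. Whatever its size, a packet is stored by an exponential write of rate $1$ and sent by an exponential read of rate $\sigma$. Nodes share a clock and a random seed. For fixed $\sigma$ and $\rho=c/\ln n$, we prove that the minimum average age of information over all protocols is $\Theta(\log n)$ when $c$ is below a threshold and $\Theta(n)$ when $c$ is above it. We determine the threshold exactly for both primitives. The two thresholds agree when $\sigma\le1$. When $\sigma>1$ the RCU threshold is strictly larger, by a factor that tends to two as $\sigma\to\infty$. Between them, RCU achieves logarithmic age while every RWL protocol has at least linear age.
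\end{abstract}

\section{Introduction}

Vehicles, robots and other mobile devices act on time-stamped status updates that reach them through a network. The timeliness of these updates is measured by the Age of Information (AoI), the time since the newest available update was generated \cite{survey}. An update can reach a mobile terminal only if its sender knows the terminal's address. Fresh application data therefore depends on fresh location data.

The two kinds of data meet in a forwarding table, where a writer stores addresses and a reader looks them up. Ramani, Chen and Yates \cite{RCY} asked which way of synchronizing this reader and writer delivers fresher updates. They compared a Readers-Writer Lock (RWL) with Read-Copy-Update (RCU) for one forwarder and one terminal under specified packet-handling rules. Neither primitive won in every regime. They also pointed out that readers and writers can behave in very many ways, so that a comparison of particular rules leaves the general question open.

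In this work we compare the best that \emph{any} protocol can do with each primitive, in a system with many terminals. A single forwarder that serves $n$ terminals directly gives age of order $n$, so the terminals must relay for one another. They then need each other's addresses, and their location updates can themselves be misaddressed. A terminal needs a fresh table in order to keep its table fresh.

Under the exponential timing model of \cite{RCY} and the addressing assumptions stated below, we show that this feedback produces a sharp mobility threshold. Below it the optimal age is logarithmic in $n$. Above it, no relaying scheme improves on polling by more than a constant factor. The position of the threshold depends on the primitive, and we compute it for both RCU and RWL.

The difference comes from rare slow writes. Under a lock, one slow write both ages the incoming addresses and silences the reader. A terminal that moves at that moment may never find its peers again. Under RCU the reader keeps searching with the old copy of the table. The write must first stall long enough for the old copy to become useless, and then as long again for the new one to do so.

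\section{System Model}

\subsection{Timely Update Relaying}

The nodes are one \emph{forwarder} and $n$ \emph{terminals}. The forwarder has a fixed, publicly known address and can place a fresh \emph{app update} in any packet it sends. Each terminal \emph{moves} at the points of a rate $\rho$ Poisson process, acquiring a new address and losing the old one. A packet sent to the current address of another node arrives instantly. Any other packet is lost, and its sender is not told.

Each node has one \emph{table}, one \emph{writer} and one \emph{reader}. The writer may inspect, discard or buffer arriving packets. It may start to write a packet, preempting any write in progress. A completed write \emph{publishes} that one packet by merging its content into the table.

A read uses the table as it stood when the read began, and is not aborted. When the read completes, the node may send one packet, addressed to the forwarder or to an address in that version of the table. The packet may carry any content of that version, together with the sender's current address. The two primitives are as follows.
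\begin{itemize}
\item \textbf{RCU.} Reads and writes run concurrently. The reader learns nothing about an arriving packet until it is published.
\item \textbf{RWL.} Reads and writes exclude each other. Writes are in place, so once a write starts, the lock is held until that write or a preempting write completes. The reader may observe the state of the writer.
\end{itemize}

Let $\Delta_u(t)$ be the age of the newest app update in the table of terminal $u$. Tables start with an update of time-stamp $0$ and no terminal addresses. The average age is
\begin{equation}
\Delta=\limsup_{T\to\infty}\frac1{nT}\sum_{u=1}^n\int_0^T\E[\Delta_u(t)]\,dt .
\end{equation}

\subsection{Model Assumptions}

As in \cite{RCY}, reads and writes take independent exponential times. The mean write time is our unit, and reads have rate $\sigma$. Equivalently, each node has Poisson processes of \emph{write ticks} (rate $1$) and \emph{read ticks} (rate $\sigma$), and an operation ends at the next tick of its kind. All tick and move processes are independent. Operation times do not depend on packet size.

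Addresses are opaque. They are never reused, and another node can learn one only by receiving a copy of it.

A \emph{protocol} is any causal rule by which nodes operate within these constraints, using local information. Decisions may depend on a common clock, on public and private random seeds, and on the history of the node's table. We write $\Delta^*_P$ for the infimum of $\Delta$ over all protocols with primitive $P\in\{\RCU,\RWL\}$.

\subsection{Paper Outline and Contributions}

Define
\begin{align}
C_{\RWL}(\sigma)&=\min_{x\ge0}\,[x+\sigma e^{-x}]
=\begin{cases}\sigma,&\sigma\le1,\\1+\ln\sigma,&\sigma>1,\end{cases}\label{eq:crwl}\\
C_{\RCU}(\sigma)&=\min_{x\ge0}\,[2x+\sigma(2e^{-x}-e^{-2x})].\label{eq:crcu}
\end{align}

\begin{theorem}\label{thm:main}
In the model above, fix $\sigma>0$, $c>0$ and $P\in\{\RCU,\RWL\}$. Let $\rho=c/\ln n$ and $n\to\infty$.
\begin{enumerate}
\item[(a)] If $c>C_P(\sigma)$, then $(\frac12-o(1))n\le\Delta_P^*=O(n)$.
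\item[(b)] If $c<C_P(\sigma)$, then $\Delta_P^*=\Theta(\log n)$.
\end{enumerate}
\end{theorem}

The lower bounds allow packets of unlimited size. The protocol for (b) uses packets with $O(\log^{1.2}n)$ entries.

\begin{corollary}\label{cor:compare}
If $\sigma\le1$, then $C_{\RCU}=C_{\RWL}$. If $\sigma>1$, then $C_{\RWL}<C_{\RCU}<2C_{\RWL}$, and for each fixed $c$ strictly between the two thresholds,
\[
\Delta^*_{\RWL}/\Delta^*_{\RCU}=\Theta(n/\log n).
\]
As $\sigma\to\infty$, $2C_{\RWL}-C_{\RCU}\to0$.
\end{corollary}

Section~\ref{sec:background} reviews earlier work. Sections~\ref{sec:above} and~\ref{sec:below} prove the two parts of the theorem. Section~\ref{sec:numerical} proves the corollary and evaluates the thresholds. Throughout, $L=1/\rho$, so that $n=e^{cL}$.

\section{Background}\label{sec:background}

\subsection{Synchronization Primitives and AoI}

RWL goes back to \cite{courtois} and RCU to \cite{mckenney}. Our node model, with preemptive writes and loss of misaddressed packets, is adapted from \cite{RCY}. Later work measured the two primitives at one forwarder with many users \cite{testbed}, bounded the memory footprint of RCU \cite{agememory}, and optimized the sampling of memory by a reader \cite{access}. In these works, location or source updates do not depend on a table to reach their writer.

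\subsection{Gossip and Churn}

Yates \cite{gossip} showed that gossip on a complete graph has logarithmic version age. Models of gossip with mobility \cite{mobility,contact} let nodes exchange positions or meet, but do not require a sender to know an address.

The closest antecedent of our lower bound is due to Liben-Nowell, Balakrishnan and Karger \cite{LBK}. They used node isolation to show that a peer-to-peer network needs $\Omega(\log n)$ notifications per node per half-life to stay connected. This already suggests the scale $\rho\asymp1/\log n$. Isolation probabilities under neighbor replacement are computed in \cite{LRL}, and a directory that stores its own peers' changing addresses is studied in \cite{ADH}. To our knowledge, the exact thresholds, the jump in optimal age, and the dependence on the primitive are new.

Our protocol borrows two known devices: groups of peers acting as reliable virtual nodes \cite{KSW}, and intersecting rows and columns of a grid \cite{maekawa}.

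\subsection{Concentration Bounds}

Besides Chernoff bounds, we use the bounded differences inequality \cite{mcdiarmid}. If $X$ is a function of $N$ independent inputs and changing one input changes $X$ by at most $b$, then
\begin{equation}\label{eq:bd}
\Pr[X\ge\E X+t]\le\exp(-t^2/(2Nb^2)).
\end{equation}
The same holds for a function of independent uniform permutations on a total of $N$ points, if one transposition changes it by at most $b$.

\section{AoI Above the Threshold}\label{sec:above}

\subsection{RCU and RWL: Isolation}

Terminal $u$ \emph{registers} when the forwarder publishes a packet sent by $u$. It is \emph{isolated} when both of the following hold:
\begin{itemize}
\item $u$ holds no current address of another terminal, whether published or not;
\item no other node holds the current address of $u$, except in unpublished packets from $u$ at the forwarder.
\end{itemize}
An isolated terminal stays isolated, and receives nothing, until it registers.

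\begin{lemma}\label{lem:isolate}
Let $H=5L^3$. There is $p=e^{-(C_P+o(1))L}$ with the following property. For every protocol, terminal $u$ and time $t$, given the history up to $t$, with probability at least $p$ either $u$ registers in $[t,t+H]$ or $u$ is isolated at $t+H$.
\end{lemma}

\begin{IEEEproof}
Call this event \emph{success}, and shift time so that $t=0$. Let $\F_b$ be the history up to $b$, including all seeds. Let $M$ be the event that every terminal moves in each of the five intervals $(iL^3,(i+1)L^3]$, $0\le i\le4$. Then $\Pr[M^c]\le5ne^{-L^2}$, which is negligible compared with $e^{-O(L)}$.

Suppose $b\le4L^3$ is a stopping time at which $u$ has sent nothing since its last move. From time $b$, run a copy of $u$ that has the same ticks and moves but receives no packets. Given $\F_b$ and the ticks and moves of $u$, the destinations used by the copy are determined. They are addresses issued by time $b$.

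Let $t_1<t_2<\cdots$ be the read ticks at which the copy first uses each address of another terminal. Let $V_j$ indicate that the address used at $t_j$ was current at $b$. An address that fails once fails forever, and distinct current addresses belong to distinct terminals. So the conditional probability that the copy never reaches a terminal is
\begin{equation}\label{eq:miss}
\prod_j\bigl(1-V_je^{-(t_j-b)/L}\bigr).
\end{equation}
In that case the real $u$ agrees with its copy until it registers, and on $M$ we have success. We will average \eqref{eq:miss} using the Poisson identity $\E\prod_t(1-\phi(t))=\exp(-\sigma\int\phi)$, where $t$ ranges over read ticks and $0\le\phi\le1$.

\emph{RCU.} Let $x$ attain the minimum in \eqref{eq:crcu}, and put $b=xL+1$ and $b'=b+xL$. Require that $u$ has no write tick in $(0,b']$, and has a move but no read tick in $(b-1,b]$. This has probability $e^{-(2x+o(1))L}$.

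Until $b'$ the reader learns nothing new. Its destinations are thus addresses published by time $0$, and are determined by $\F_0$ and the ticks and moves of $u$. Given these, the $V_j$ with $t_j\le b'$ are independent and have mean at most $e^{-b/L}$. For $t_j>b'$ we use $V_j\le1$. Extending the product to all read ticks after $b$, the mean of \eqref{eq:miss} is at least
\begin{multline*}
\exp\Bigl(-\sigma\int_b^{b'}e^{-t/L}dt-\sigma\int_{b'}^\infty e^{-(t-b)/L}dt\Bigr)\\
\ge\exp\bigl(-\sigma L(2e^{-x}-e^{-2x})\bigr).
\end{multline*}
Multiplying the two probabilities gives $e^{-(C_{\RCU}+o(1))L}$.

\emph{RWL.} Let $x$ attain the minimum in \eqref{eq:crwl}. Let $S\ge0$ be the first time at which $u$ is writing.

If $S\le3L^3$, put $b=S+1$. Require a move of $u$ in $(S,b]$ and no write tick in $(S,b+xL]$. Given $\F_S$, this has probability $e^{-(x+o(1))L}$. The lock prevents all sending in $(S,b+xL]$, so the mean of \eqref{eq:miss} is at least $\exp(-\sigma Le^{-x})$. The product is $e^{-(C_{\RWL}+o(1))L}$.

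If $S>3L^3$, then $M$ alone implies success. Indeed, suppose $u$ does not register. During $(L^3,3L^3]$ its unchanged table has no current address of another terminal. Hence, once it moves in $(L^3,2L^3]$, it receives nothing. By time $3L^3$ its buffered addresses are also stale, and it is isolated.
\end{IEEEproof}

\subsection{RCU and RWL: Age Bounds}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Put $D=H\lceil L/p\rceil$. Since $c>C_P$, we have $D=o(n)$. By repeated use of Lemma~\ref{lem:isolate}, with probability at least $1-e^{-L}$ a terminal either registers in a given interval of length $D$ or is isolated at its end.

Let $t\ge2n$ and $0\le a\le n$. If $u$ is isolated at $t-a$ and does not register in $[t-a-D,t]$, then $\Delta_u(t)\ge a$. Each registration uses a write tick of the forwarder, so the expected total number of registrations in this interval is at most $a+D$. Therefore
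\[
\frac1n\sum_u\Pr[\Delta_u(t)\ge a]\ge1-\frac{a+D}n-e^{-L}.
\]
Integrating over $a$ gives $(\frac12-o(1))n$.

For the upper bound, give the terminals cyclic turns of constant length. In its turn a terminal sends its address to the forwarder, which replies with an app update. Whatever the past, a turn succeeds with probability bounded away from zero. The average age is thus $O(n)$.
\end{IEEEproof}

The lower bound in Theorem~\ref{thm:main}(b) is the usual growth bound. The number of nodes holding an update generated after $t-a$ is dominated by a rate $\sigma$ Yule process started from the forwarder. Its mean at time $t$ is at most $e^{\sigma a}$. Taking $a=(\ln n)/(2\sigma)$ gives $\Delta\ge(1-n^{-1/2})a$.

\section{AoI Below the Threshold}\label{sec:below}

We now assume $c<C=C_P(\sigma)$ and construct a protocol with age $O(L)$. The protocol is the same for both primitives. Their analyses differ only in Lemma~\ref{lem:loss}.

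\subsection{RCU and RWL: Protocol Framework}

Put $\delta=(C-c)/3$. We choose constants in this order:
\begin{itemize}
\item $K\ge C$ with $\sigma e^{-K}\le\delta$;
\item a sufficiently small $\eps<\min(0.01,e^{-K}/5)$;
\item a sufficiently large $\ell$;
\item a sufficiently small $\eta\le\eps/7$;
\item an integer $k$ with $4(2/3)^k\le\eta^2$.
\end{itemize}
The parameters that grow with $L$ are
\begin{gather*}
d=2\lceil L^{0.6}\rceil,\qquad m=d^2/2,\qquad h=L^{0.01},\\
J=\lceil L^{0.35}\rceil,\qquad\tau=KL/J=\Theta(L^{0.65}).
\end{gather*}
Time is divided into \emph{frames} of length $\tau$. A \emph{block} is $3\lceil L^2\rceil$ frames, and an \emph{epoch} is $n^4$ blocks.

\emph{Groups.} Divide the terminals into groups $0,1,\ldots$ of size $m$, with fewer than $m$ terminals left over. The parent of group $g\ge1$ is $\lfloor g/2\rfloor$, and the parent of group $0$ is $1$. The \emph{cell} of $g$ consists of the $d^2$ members of $g$ and its parent. A cell meets at most six others, so the cells fall into seven classes of disjoint cells. Whenever all cells perform a procedure, these classes take turns.

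Each epoch begins with all groups dormant. One \emph{activation} takes place at the end of every $\lceil L^3\rceil$ blocks. Groups $0$ and $1$ are activated together, followed by $2,3,\ldots$ in order.

\emph{Rosters.} A \emph{record} of terminal $v$ for a frame contains its name, an address it had during that frame, and its newest app update. A \emph{roster} of group $g$ for a frame consists of that frame's records from all but at most $\eps m$ members of the cell of $g$. The \emph{stamp} of the roster is the starting time of the frame. A member of an active group is
\begin{itemize}
\item \emph{current} if its table has a roster of its group for the present frame;
\item \emph{ready} for a frame if it was current at the end of the previous frame;
\item \emph{lost} from the time the stamp of its newest roster becomes $KL$ old until it is next current.
\end{itemize}
We call such an entry into the lost state a \emph{loss}. Losses occur only at frame boundaries. Members that are not ready when their group becomes active also start out lost.

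\emph{Handshakes.} Scheduled work is arranged in steps. A transmission $x\to y$ takes two steps. Node $x$ starts a read and sends to the latest address it has for $y$, and $y$ writes the packet on arrival. Every packet carries its sender's time-stamped address. A \emph{handshake} consists of two idle steps followed by $x\to y$, $y\to x$ and $x\to y$.

A node is \emph{prompt} in an interval if it has both a read tick and a write tick there. Suppose both participants are prompt in every step, neither moves, and at least one knows the other's address. Then the idle steps clear earlier operations, and each participant obtains the other's data under either primitive.

\subsection{RCU and RWL: Protocol Operation}

Each frame starts with a \emph{scheduled part} of $O(d)$ steps of length $h$, so of total length $o(\tau)$. It begins and ends with two idle steps and contains four procedures. Members of active groups take part in the first three only if they are ready. All random choices in the schedule are public and independent.

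\begin{enumerate}
\item \emph{Feed.} The forwarder passes a fresh app update, by handshake, to a random member of group $0$. It does the same for one leftover terminal, taken in rotation. Records are formed after this.

\item \emph{Refresh.} The cell of each active group performs $k$ rounds. In each round its members are placed on a $d\times d$ grid by a random bijection. All pairs in each row handshake, and then all pairs in each column, using $2(d-1)$ matchings. They pass on all of the cell's records for this frame that they hold.

\item \emph{Activation.} Activating $g$ takes $2d+1$ frames and involves the dormant and the ready members of its cell. They use a fixed grid in which $g$ fills $d/2$ columns. In frame $i\le2d$, the forwarder makes two passes of handshakes along the $i$th line (row or column), first collecting and then distributing that line's addresses. In every frame, the rows and then the columns handshake as in a refresh round.

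\item \emph{Rescue.} Lost terminals read back to back at all times, sending help packets to the forwarder. During the first third of a block, the forwarder listens in this procedure for a help packet whose read began in the block. It chooses the sender $u$ of the first one it publishes. For the rest of the block it attaches the name $u$ and the block number to its app updates. In each frame of the last third, a random member of the group of $u$, if current and aware of the choice, transmits its roster to the forwarder. The forwarder then writes a new help packet from $u$ and transmits the roster to $u$.
\end{enumerate}

The remaining \emph{open part} of the frame alternates between \emph{relay rounds} and \emph{service intervals}, both of constant length. The service intervals are long enough that all but an $\eps$ fraction of the open part lies inside them, at distance at least $2\ell$ from their ends.

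A relay round has an absolutely bounded number of steps of length $\ell$. Each active group is matched to its parent twice, by independent random bijections. Matched current terminals exchange app updates by handshake.

Throughout the open part, a member of an active group that is neither current nor lost reads back to back. Each read sends a \emph{probe} to a uniformly random member of its group, addressed from its newest roster. Nothing is sent if that member is unlisted or is the sender. During a service interval, an idle current terminal accepts a probe, writes it, reads, and replies with its roster.

A terminal that is not current accepts a reply, or a rescue packet if it is lost, exactly when the packet carries a roster of the present frame. The accepted roster displaces whatever its writer holds. Under RWL it waits for the read in progress and then takes the lock. Except for writing an accepted roster, no operation is started after its transmission or service interval has ended. All packets not called for above, including late ones, are discarded.

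\subsection{Analysis of One Frame}

A frame is \emph{healthy} if, at its start, each active group has at most $\eta m$ lost members and at most $2\eta m$ members that are not ready.

We write \emph{w.o.p.} (with overwhelming probability) for probability $1-e^{-\omega(L)}=1-n^{-\omega(1)}$, uniformly in the state at the start of the epoch. A failure probability $e^{-\Omega(m)}$ is of this kind. By a union bound, each such statement below holds simultaneously for all groups, frames and steps of an epoch.

A terminal is \emph{sound} in a frame if it is ready, is prompt in every step of the scheduled part, and does not move in this frame or the previous one. It is \emph{settled} if it is sound and is current when the scheduled part ends.

\begin{lemma}\label{lem:frame}
W.o.p., in every healthy frame and active group $g$:
\begin{enumerate}
\item[(a)] all but $4\eta m$ members are settled;
\item[(b)] if $90\%$ of the parent hold app updates of time-stamp at least $\theta$ before a relay round, then $90\%$ of $g$ do after it.
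\end{enumerate}
Moreover, given the past, a healthy frame in which group $0$ is active has a \emph{successful feed} with probability at least $1/2$. This means that $90\%$ of group $0$ obtain an app update generated in that frame.
\end{lemma}

\begin{IEEEproof}
(a) A terminal violates the promptness or movement condition with probability $o(1)$, independently of the others. So w.o.p. each active group has at most $3\eta m$ unsound members. Condition on the sound set and on the rosters held at the start of the frame.

Take distinct sound terminals $u$ in $g$ and $v$ in its cell. Each of their rosters lists all but $\eps m$ members of the parent of $g$. Hence at least $(1-2\eps-3\eta)m-2$ other sound terminals $w$ in the cell have addresses known to both. If some round places such a $w$ in the row of $v$ and the column of $u$, then $u$ obtains the record of $v$. Each round does so with probability at least $1/3$.

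Let $X$ count the pairs $(u,v)$ for which no round does so. Then $\E X\le2m^2(2/3)^k\le\eta^2m^2/2$. A transposition affects $O(m)$ pairs, as endpoints or as corners. By \eqref{eq:bd}, w.o.p. $X\le\eta^2m^2$. Thus all but $\eta m$ sound members of $g$ miss at most $\eta m$ sound records. They miss at most $7\eta m\le\eps m$ records in all, so they are settled.

The bound on $X$ also shows that all but $\eta m$ sound members of group $0$ get their records to all but $4\eta m$ members of that group. The fed member is chosen independently, and the forwarder is prompt with probability $1-o(1)$. This proves the last assertion of the lemma.

(b) Call a terminal \emph{fit} if it is settled and prompt in every step of the round. For large $\ell$, w.o.p. all but $\eps m$ members of each active group are fit. For a fit $u$ in $g$, at most $(0.1+2\eps)m$ members of the parent are unfit, lack the update, or are missing from the roster of $u$. Both partners of $u$ are of this kind with probability less than $0.02$. By \eqref{eq:bd}, w.o.p. this happens to at most $0.03m$ fit members. It suffices to apply this to the largest $\theta$ satisfying the hypothesis.
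\end{IEEEproof}

Every group is within $O(L)$ relay rounds of group $0$. Once $90\%$ of a group hold an update, every roster for a later frame includes a record from one of them. Hence there is a constant $A$ for which the following holds w.o.p.

\smallskip\noindent\textbf{(S)} \emph{Suppose a feed succeeds in the frame starting at $t$, group $g$ is active at $t$, and the frames starting in $[t,t+AL)$ are healthy. Then each roster of $g$ in this epoch with stamp at least $t+AL$ contains an app update generated after $t$.}\smallskip

We turn to probes. A time $t$ is \emph{usable} for $u$ if $[t-2\ell,t+2\ell]$ lies in a service interval and $u$ does not move in $(t,t+2\ell]$. A target for a probe at such a time is \emph{good} if the prober's roster lists its current address, it is current and idle, and it is prompt in $(t,t+\ell]$ and in $(t+\ell,t+2\ell]$. A probe to a good target brings back a roster of the present frame by time $t+2\ell$. Put
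\[
\gamma(a)=e^{-a/L}-5\eps,\qquad0\le a\le KL,
\]
and note that $\gamma(KL)$ is a positive constant.

\begin{lemma}\label{lem:targets}
W.o.p., whenever a probe is made at a usable time $t$ of a healthy frame, from a roster with stamp $r\ge t-KL$, there are at least $\gamma(t-r)m$ good targets.
\end{lemma}

\begin{IEEEproof}
By a Chernoff bound, at least $(e^{-(t-r)/L}-\eps)m$ members of the group do not move in $[r,\lceil t\rceil]$. We remove four sets, each of size at most $\eps m$. The first two are the unlisted members and the unsettled members, who include the prober.

Divide time into intervals of length $\ell/2$. The third set consists of the members that fail to be prompt in one of these intervals meeting $[t-2\ell,t+2\ell]$. For large $\ell$, a Chernoff bound applies again.

The fourth set consists of the members that accepted an earlier probe after $t-2\ell$. Only unsettled members send probes, and there are at most $4\eta m$ of them. Cover $[t-2\ell,t]$ by six of the intervals. Any fixed set of at most $4\eta m$ members has more than $\eps m$ read ticks there with probability at most $(12e\sigma\ell\eta/\eps)^{\eps m}$. For small $\eta$ this is at most $4^{-m}$, and there are at most $2^m$ sets.

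Each remaining member has finished all earlier work during $[t-2\ell,t]$, and so is good. We have used only polynomially many events per epoch.
\end{IEEEproof}

The following coupling makes the terminals' probing failures independent. Give every read tick an independent uniform \emph{mark} $U\in(0,1]$, and let a probe go to the $\lceil mU\rceil$th member of the group. At usable times, order the members with good targets first. Given all ticks, moves and public choices, this order depends only on earlier marks. The target is therefore still uniform, and the law of the system is unchanged. The order never looks beyond the present frame.

Call a terminal's ticks, marks and moves its \emph{data}. Data are independent across terminals and frames. Under Lemma~\ref{lem:targets}, a probe at a usable time with $U\le\gamma(t-r)$ has a good target.

A terminal is \emph{punctual} in a frame if it is prompt in every step of the scheduled part and has
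\begin{itemize}
\item a usable read tick with $U\le\gamma(KL)$ in the first quarter;
\item a read tick in the third quarter;
\item a write tick in the fourth quarter.
\end{itemize}
Except with probability $e^{-\Omega(\tau)}$, it moves at most $\eps\tau/\ell$ times, which leaves usable time at least $\tau/5$ in the first quarter. So punctuality fails with probability $e^{-\Omega(h)}$.

A punctual terminal that is not lost enters the open part with no unfinished operation. Unless it already has a roster of this frame, the first listed tick brings one. The other two ticks ensure its publication. Hence, w.o.p.:

\smallskip\noindent\textbf{(P)} \emph{In a healthy frame, a punctual member of an active group that is not lost at the start is ready for the next frame.}

\subsection{RCU and RWL: Loss Analysis}

\begin{lemma}\label{lem:loss}
For each terminal $u$ and frame start $s$ there is an event $B(u,s)$, determined by the data of $u$ in $[s-KL,s+KL]$, with
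\[
\Pr[B(u,s)]\le e^{-(c+\delta)L}.
\]
If all earlier frames of the epoch are healthy and satisfy Lemma~\ref{lem:targets}, then a loss of $u$ at time $s+KL$ implies $B(u,s)$.
\end{lemma}

\begin{IEEEproof}
Call a frame \emph{stalled} if it has no write tick of $u$. Call it \emph{$r$-empty} if it has no usable read tick $t$ of $u$ with mark at most $\gamma(t-r)$. In what follows, statements about all frames in an interval allow an absolutely bounded number of exceptions.

Suppose $u$ suffers a loss at $s+KL$. Its newest roster has stamp $s$, and was first in its table at some time $t_1$. Then $u$ is not lost during $[t_1,s+KL)$. Let $t_2$ be the first time after $t_1$ at which it accepts a reply with a newer roster, or $s+KL$ if there is none. We make three observations.
\begin{enumerate}
\item[(i)] The packet published at $t_1$ was accepted before $s+\tau$. It was in the writer from then until $t_1$.
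\item[(ii)] From $\max(t_1,s+2\tau)$ until $t_2$, terminal $u$ starts only probe reads, with the roster of stamp $s$. At most one earlier read and one earlier write remain to be completed. A good probe would lead to an acceptance in the same frame.
\item[(iii)] From $t_2$ until $s+KL$, the writer holds a newer roster and does not publish it.
\end{enumerate}

\emph{RWL.} A packet in the writer is either waiting for a read tick or being written. So every frame covered by (i) or (iii) has no read tick or no write tick. The same holds while an earlier operation blocks the probes in (ii). The other frames in (ii) are $s$-empty. Thus
\begin{equation}\label{eq:patternlock}
\text{each frame in $[s,s+KL]$ is stalled or $s$-empty.}
\end{equation}

\emph{RCU.} Writes neither wait nor block. So the frames in $[s,t_1]$ and $[t_2,s+KL]$ are stalled, and those in $[t_1,t_2]$ are $s$-empty.

If $t_1>s+\tau$, we can say more. The publication at $t_1$ did not make $u$ current, so $u$ was not lost just before it. Its newest roster then had a stamp $r$ with $t_1-KL\le r<s$. By (i), that roster was published before $s+\tau$. Observations (i)--(iii), applied to it up to time $t_1$, show that every frame in $[r,s]$ is stalled or $r$-empty.

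During $[s,t_1]$ the reader goes on probing with this older roster. A good probe after $s+\tau$ would bring a roster that displaces the packet published at $t_1$. So the frames in $[s,t_1]$ are \emph{both} stalled and $r$-empty. This extra constraint is the advantage of RCU.

\emph{Probabilities.} Let $B(u,s)$ be the event that the data of $u$ show the pattern just described for the primitive in use, for some choice of breakpoints and exceptions. A pattern specifies $r$ and a label from a fixed set for each of $2J$ frames. There are $e^{O(J)}=e^{o(L)}$ patterns.

Except with probability $e^{-\omega(L)}$, terminal $u$ moves at most $\eps L/\ell$ times in $[s-KL,s+KL]$. Condition on such moves. The unusable time is then $O(\eps L)$, where in this proof $O(\eps)$ hides only constants depending on $K$ and $\sigma$. A frame is stalled with probability $e^{-\tau}$. It is $r$-empty with probability $\exp(-\sigma\int\gamma(t-r)\,dt)$, integrated over its usable times. Each frame carries at most one read condition, so all conditions in a pattern are independent. A pattern therefore has probability at most
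\[
\exp\bigl(-L(F-O(\eps)-o(1))\bigr),
\]
with $F$ as follows.

Put $\Phi(x)=\int_0^x\min(1,\sigma e^{-v})\,dv$, so that $\Phi(\infty)=C_{\RWL}$. For RWL, \eqref{eq:patternlock} gives
\[
F=\Phi(K)\ge C_{\RWL}-\sigma e^{-K}.
\]

For RCU, put $x=(s-r)/L$, $y=(t_1-s)/L$ and $z=(t_2-s)/L$. If $t_1\le s+\tau$, take $x=y=0$ instead. Then
\begin{multline*}
F=\Phi(x)+y+\sigma e^{-x}(1-e^{-y})\\
+\sigma(e^{-y}-e^{-z})+K-z .
\end{multline*}
This is concave in $z\in[y,K]$, so it suffices to check the endpoints. At $z=y$ we have $F\ge K\ge C_{\RCU}$. At $z=K$,
\[
F+\sigma e^{-K}=\Phi(x)+y+\sigma(e^{-x}+e^{-y}-e^{-x-y}).
\]
For $x>\max(0,\ln\sigma)$, the derivative in $x$ is $\sigma e^{-x-y}>0$. We may thus take $x\le\max(0,\ln\sigma)$, where $\Phi(x)=x$. Since $e^{-x}+e^{-y}\ge2e^{-(x+y)/2}$, the right side is at least the expression in \eqref{eq:crcu} evaluated at $(x+y)/2$.

For both primitives, $F\ge C-\delta=c+2\delta$. A union bound over patterns completes the proof when $\eps$ is small.
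\end{IEEEproof}

Among any $L$ or more distinct events $B(u,s)$, at least $L/(4J+1)\ge j:=\lceil L^{0.6}\rceil$ depend on disjoint data. The probability that $j$ such events occur, with $s$ in a given interval of length $L^5$, is at most
\[
\bigl(nL^5e^{-(c+\delta)L}\bigr)^j=e^{-\omega(L)}.
\]
Hence, w.o.p.:

\smallskip\noindent\textbf{(L)} \emph{Up to and including the start of the first unhealthy frame, the whole network has fewer than $L$ losses in any interval of length $L^5$.}

\subsection{Activation and Rescue}

\begin{lemma}\label{lem:recover}
W.o.p.:
\begin{enumerate}
\item[(a)] an activation whose frames are healthy leaves at most $\eta m/2$ lost members in each group it activates;
\item[(b)] if a block of healthy frames starts with a lost terminal, then some lost terminal becomes current during it.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Call two terminals on line $i$ an \emph{intact link} if
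\begin{itemize}
\item both are punctual in all $2d+1$ frames;
\item the forwarder is prompt in its handshakes with them in frame $i$;
\item neither moves in frame $i$ or in the last frame;
\item during the activation, no move of one is within $3\tau$ of a move of the other.
\end{itemize}
A link fails to be intact with probability
\[
O(de^{-\Omega(h)}+\tau/L+d\tau^2/L^2)=O(L^{-0.1}).
\]

Suppose the ends of an intact link are dormant or initially ready. By (P), they take part in every frame. They learn each other's addresses in frame $i$. From then on, the one that moved last knows the other's address. Indeed, a move of one and a subsequent move of the other are separated by a full frame without moves, whose handshake informs both. So their handshake in the last frame succeeds.

For $u$ in $g$ and $v$ in its cell, route the record of $v$ along its row and then along the column of $u$. The corner of this route lies in $g$. Let $Y$ count the pairs whose route has a link that is not intact, so that $\E Y=o(m^2)$. It is a function of $O(m)$ independent inputs: each terminal's data, and the forwarder's ticks in each handshake. Each input affects $O(m)$ pairs. By \eqref{eq:bd}, w.o.p. $Y\le\eta^2m^2/2$.

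Thus all but $\eta m/2$ members of $g$ have at most $\eta m$ broken routes. They miss at most $2\eta m$ further records, from members of an active parent that were not initially ready. Since $3\eta\le\eps$, they obtain rosters in the last frame.

(b) Suppose no lost terminal becomes current in the block. Until a choice is made, each frame of the first third produces one with conditional probability at least $1/2$. So w.o.p. some $u$ is chosen. It was lost during this block, and hence stays lost.

By Lemma~\ref{lem:frame}, w.o.p. a feed succeeds in the first half of the second third. By (S), every roster of the group of $u$ in the last third then carries the name $u$. In each frame of that third, with conditional probability at least $1/2$, the selected member is settled, the forwarder and $u$ are prompt, and $u$ does not move. This makes $u$ current. All these attempts fail with probability at most $2^{-L^2}$.
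\end{IEEEproof}

\subsection{RCU and RWL: Age Analysis}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
The lower bound was proved in Section~\ref{sec:above}. Call an epoch \emph{typical} if all the w.o.p. statements above hold, together with two more. First, each group has at most $\eta m$ unpunctual members in each frame. Second, a feed succeeds in every $\lceil L^2\rceil$ consecutive healthy frames with group $0$ active. Given the past, an epoch is typical with probability $1-n^{-\omega(1)}$.

We show by induction that every frame of a typical epoch is healthy. Assume this for all frames before $f$. Call a completed block \emph{busy} if it starts with a lost terminal, and suppose a maximal run of busy blocks has length at least $\lceil L^2\rceil$.

By Lemma~\ref{lem:recover}(b), at least $L^2$ lost spells end in the first $\lceil L^2\rceil$ blocks of the run. These spells all began after the start of the preceding block, when nobody was lost. This period is shorter than $L^5$ and contains at most one activation. By (L) and Lemma~\ref{lem:recover}(a), at most $L+\eta m<L^2$ spells begin in it. This is a contradiction.

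Consequently, a terminal lost at the start of frame $f$ has been lost for less than $L^5$. Each group then has at most $L+\eta m/2\le\eta m$ lost members. By (P), a member that is not ready was lost at the start of the previous frame or unpunctual in it, which accounts for at most $2\eta m$ members. A group that has just been activated is covered by Lemma~\ref{lem:recover}(a). So frame $f$ is healthy.

Now consider a time $t$ at least $nL^6$ into a typical epoch, well after the last activation. A group member that is not lost has a roster with stamp at least $t-KL$. By (S), its age is at most $(K+A)L+Z$. Here $Z$ is the time from the start of the last frame with a successful feed that begins by $t-(K+A)L$, up to that instant. By Lemma~\ref{lem:frame},
\[
\Pr[Z>(j+1)\tau,\ \text{epoch typical}]\le2^{-j}.
\]
These terminals therefore contribute $O(L)$ to the expected average age.

Fewer than $L$ terminals are lost at $t$. Each was not lost at some time in the last $L^5$, and so has age $O(L^5)$. Each handshake with a leftover terminal succeeds with conditional probability at least $1/2$, so these fewer than $m$ terminals have expected age $O(m\tau)$ at all times. Both classes contribute $o(1)$ to the average over $n$ terminals.

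It remains to count start-up periods and atypical epochs. After a typical epoch, group members have age $O(nL^6)$ during the first $nL^6$ time units of the next one. Epochs are longer than $n^4$, so this adds $O(L^{12}/n^2)$ to the time average. Finally, a given run of $j$ epochs is entirely atypical with probability at most $n^{-10j}$. Epochs are shorter than $n^5$, so such a run adds at most $(j+1)n^5$ to the age. Summing over $j\ge1$ gives $o(1)$. Hence $\Delta=O(L)=O(\log n)$.
\end{IEEEproof}

\section{Comparison and Numerical Results}\label{sec:numerical}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:compare}]
Put $\psi(x)=x+\sigma e^{-x}$. The expression minimized in \eqref{eq:crcu} equals
\[
\psi(x)+[x+\sigma e^{-x}(1-e^{-x})]=2\psi(x)-\sigma e^{-2x}.
\]
The bracket is nonnegative and vanishes only at $x=0$. So $C_{\RCU}\ge C_{\RWL}$, with equality exactly when $0$ minimizes $\psi$, that is, when $\sigma\le1$. The second form gives $C_{\RCU}<2C_{\RWL}$. At the RCU minimizer, $\sigma e^{-x}\le C_{\RCU}$, and thus
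\[
2C_{\RWL}-C_{\RCU}\le\sigma e^{-2x}\le4C_{\RWL}^2/\sigma\to0 .
\]
The ratio of ages follows from Theorem~\ref{thm:main}.
\end{IEEEproof}

Differentiating \eqref{eq:crcu} gives $C_{\RCU}=\sigma$ for $\sigma\le4$. For $\sigma>4$,
\[
C_{\RCU}=\min\{\sigma,\ 1+\sigma\zeta-2\ln\zeta\},\quad
\zeta=\frac{1-\sqrt{1-4/\sigma}}2 .
\]
Table~\ref{tab:values} lists some values. They are asymptotic thresholds, and are not predictions for a network of a particular size.

\begin{table}[h]
\centering
\caption{Critical values of $\rho\ln n$}
\label{tab:values}
\begin{tabular}{c|ccccc}
$\sigma$&1&2&4&10&100\\\hline
$C_{\RWL}$&1&1.69&2.39&3.30&5.61\\
$C_{\RCU}$&1&2&4&6.49&11.20
\end{tabular}
\end{table}

For one terminal with $\sigma=10$ under both primitives, \cite{RCY} found the lock to be fresher, particularly at high mobility. In the relaying network at the same speeds, RCU tolerates about $1.97$ times as much mobility. Since $n=e^{c/\rho}$, the critical population under RCU is nearly the square of that under RWL. To match this threshold, a lock would need $\sigma\approx243$.

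\section{Conclusion}

We have determined, for both RCU and RWL, the mobility rate at which the optimal age of a large relaying network changes from logarithmic to linear. In this model the primitives have the same threshold when reads are no faster than writes. When reads are faster, RCU has a strict advantage that no rule for scheduling, preemption or delayed writing under a single lock can remove.

The critical case $c=C_P$ remains open. The constants arise from exponential tails, so other laws for read and write times may give other thresholds, as may operation times that grow with packet size. The lower bound also relies on unannounced moves and unguessable addresses. It does not cover networks in which an old address keeps working for a while after a move.

\end{document}
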